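# The Lifetime of Artifacts in Image-to-Image Translation with Adversarial Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Zhang and Ding (2018) attributed the artifacts of paired image translation to attractors of the Wasserstein adversarial loss, and proposed that the identity loss acts as a rectifier. We determine how long rectification takes under noisy gradient training. The objective has $n!$ strict local minima, and its energy barriers need not shrink as the sample size $n$ grows. We prove that these barriers nevertheless become irrelevant when the target fills a connected manifold and $n$ is polynomially large in the inverse noise level $1/\epsilon$. The worst-case time to correct every output is $e^{\lambda D/\epsilon}$, up to polynomial factors. Here $\lambda$ is the weight of the identity loss and $D$ is the depth of its deepest spurious well. For the geodesic loss $D=0$, so training reaches the true pairing in polynomial time from every initialization. The result holds for the exact, nonsmooth, finite-sample Wasserstein loss and needs no curvature assumption.

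## 1. Introduction

Paired image-to-image translation (Isola et al., 2017) trains a generator with an adversarial loss and an identity loss. Pan et al. (2018) formulated this model on a Riemannian manifold of images, with the Wasserstein loss of Arjovsky et al. (2017). Write $z_1,\dots,z_n$ for the ground-truth images and $y_1,\dots,y_n$ for the corresponding outputs of the generator. The objective is

$$
W_1\Big(\frac1n\sum_i\delta_{y_i},\ \frac1n\sum_i\delta_{z_i}\Big)+\frac{\lambda}{n}\sum_i\ell(y_i,z_i), \tag{1}
$$

where their identity loss $\ell$ is the geodesic distance. They sought to explain two empirical observations.

- *Blurry versus Sharp.* The identity loss alone produces the right content with poor detail.
- *Source of Artifacts.* The adversarial loss alone produces realistic images with the wrong content.

In their account, each pairing of source charts with target charts is an attractor, and the identity loss selects the correct one. They did not analyze a training dynamics, so a central question remained. **Can the identity loss undo a wrong pairing that has already formed, and how long does this take?**

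The landscape suggests a pessimistic answer. For $\lambda<1$, every permutation of the ground truth is a strict local minimum of (1). At fixed $n$ and vanishing noise, relaxation takes exponential time in the barrier height (Holley et al., 1989).

Continuum theories do not answer the question either. General results for mean-field Langevin dynamics assume a smooth objective, and their rates deteriorate exponentially at low noise (Chizat, 2022; Nitanda et al., 2022). The closest dynamics to ours is the projected Langevin dynamics on couplings of Conforti et al. (2023). They prove exponential convergence at sufficiently large noise and ask for the rate at small noise. Feng et al. (2026) treat arbitrary initial laws for that dynamics. Dumont et al. (2026) obtain convergence to a transport map by constraining the gradient flow. None of these works treats the finite system (1).

We show that the lifetime of artifacts is governed by the identity loss of a single image. Our contributions are as follows.

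1. We prove that the attractors exist, and that they persist for exponential time when the target charts are well separated (Section 3).
2. We reduce the $n$-body training problem to a common critic, and prove a maximum principle for that critic (Section 4).
3. For a target that fills a connected manifold, we give upper and lower bounds on the rectification time with the same exponent (Theorem 5.1).

## 2. Preliminaries

### 2.1 The Target Manifold

Let $\mathcal N$ be a smooth, compact, connected Riemannian manifold without boundary. It has dimension $m\ge1$ and distance $d$. Densities refer to its normalized volume. We give $\mathcal N^2$ the sum metric.

**Assumption 2.1.** The target distribution has a positive Lipschitz density $\nu$.

We identify densities with the measures they define, and put $\hat\nu=\frac1n\sum_i\delta_{z_i}$ and $\rho_y=\frac1n\sum_i\delta_{y_i}$. As in Pan et al., the generator is an unrestricted map into $\mathcal N$. Its outputs $y\in\mathcal N^n$ are therefore free variables.

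### 2.2 The Identity Loss and Its Depth

We allow the identity loss to contain a bias $b$.

**Assumption 2.2.** The identity loss is $\ell(y,z)+b(y)$, and it is $1$-Lipschitz in $y$. The function $\ell$ is symmetric and Lipschitz, with $A^{-1}d^q\le\ell\le Ad^q$ for some $A,q\ge1$. The weight satisfies $0<\lambda<1$.

After rescaling, this covers powers of the geodesic distance, and powers of any pixel norm when $\mathcal N$ is embedded in Euclidean space. It also covers regression toward a blurred image. If $B$ is a symmetric positive definite blur operator, then

$$
\|y-Bz\|^2=\langle y-z,B(y-z)\rangle+\langle y,(I-B)y\rangle+\text{a function of }z. \tag{2}
$$

**Definition 2.1 (Depth).** Let $\Gamma(y,z)$ be the infimum, over continuous paths from $y$ to $z$, of the maximum of $\ell(\cdot,z)$ on the path. The depth of $\ell$ is

$$
D=\max_{y,z}\big(\Gamma(y,z)-\ell(y,z)\big).
$$

The maximum exists by continuity. We have $D=0$ exactly when all sets $\{\ell(\cdot,z)<t\}$ are connected. This holds for $\ell=d^q$ on every manifold. The Euclidean distance on a thin ellipse has $D>0$.

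### 2.3 Noisy Training

Put

$$
c_i=\lambda\big(\ell(\cdot,z_i)+b\big),\qquad H(y)=nW_1(\rho_y,\hat\nu)+\sum_i c_i(y_i).
$$

The function $H$ is $2$-Lipschitz in each coordinate. Training at noise level $\epsilon$ is the diffusion $Y(t)$ on $\mathcal N^n$ with generator $\epsilon\Delta-\nabla H\cdot\nabla$. Its reversible law is $Q\propto e^{-H/\epsilon}$.

For a probability measure $P=u^2Q$, define

$$
I_i(P)=4\epsilon^2\int|\nabla_i u|^2\,dQ=\int|\nabla_iH+\epsilon\nabla_i\log P|^2\,dP,
\qquad I(P)=\frac1n\sum_iI_i(P).
$$

Throughout, $\epsilon$ is sufficiently small. Constants $C,c>0$ depend only on $\mathcal N,\nu,\ell,b,\lambda$ unless stated otherwise. We use two standard facts. All proofs are in Appendix A.

**Lemma 2.1.** Let $\tau$ be uniform on $[1,T+1]$ and independent of $Y$. For every initial law, the law $P$ of $Y(\tau)$ satisfies $I(P)\le C/T$.

**Lemma 2.2.** Let $\chi:\mathcal N^n\to[0,1]$ be Lipschitz and not identically zero. If the initial law is proportional to $\chi Q$, then

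$$
\mathbb P\big(\chi(Y(t))=0\big)\le
\frac{\int\chi(1-\chi)\,dQ+\epsilon t\int|\nabla\chi|^2\,dQ}{\int\chi\,dQ}.
$$

## 3. Attractors of the Adversarial Loss

### 3.1 Local Minima and Barriers

**Proposition 3.1.** The unique global minimum of $H$ is $y=z$. If the $z_i$ are distinct, all $n!$ permutations of $z$ are strict local minima.

The restriction $\lambda<1$ is what makes the problem difficult. If $\ell=d$, $b=0$ and $\lambda>1$, moving any output along a minimizing geodesic to its ground truth decreases $H$.

For $\lambda<1$, dense sampling need not lower the barriers, even when $D=0$.

**Proposition 3.2.** Let $\mathcal N=\mathbb R/\mathbb Z$, $\ell=d^2$, $b=0$ and $z_i=i/n$, where $4$ divides $n$. Along every continuous path from $(z_i+\frac14)_i$ to $z$, the value of $H$ at some point exceeds its initial value by at least $\lambda/16$.

### 3.2 Separated Charts

The next result confirms the attractor picture of Pan et al. under a strict form of their separation hypothesis. It does not use Assumption 2.1.

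**Proposition 3.3.** Suppose the $z_i$ lie in compact sets $V_1,\dots,V_K$ whose mutual distances exceed all their diameters by more than $2\delta>0$. Assign a chart $k(i)$ to each index, so that each chart is assigned as many indices as it contains ground-truth images. There are $c=c(\lambda,\delta)>0$ and an initial law such that, whenever $n(1+t)\le e^{c/\epsilon}$,

$$
\mathbb P\big(d(Y_i(t),V_{k(i)})\le\delta\text{ for all }i\big)\ge1-\epsilon.
$$

The threshold for $\epsilon$ may depend on $\delta$.

## 4. Localization of Noisy Training

We now use Assumption 2.1. Fix a sufficiently large constant $C_0$, and suppose throughout this section that

$$
0<\eta\le\epsilon^{C_0},\qquad n\ge\eta^{-C_0},\qquad W_1(\hat\nu,\nu)\le\eta^6. \tag{3}
$$

Constants do not depend on $\eta$. Measures $P$ have smooth positive densities, or equal $Q$ in Lemma 4.3.

### 4.1 A Common Critic

**Definition 4.1.** A configuration $y$ is *$\eta$-stationary* if there are a $1$-Lipschitz function $f$ and Lipschitz probability densities $p_1,\dots,p_n$, with average $p$, such that

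- **(a)** $|\epsilon\nabla p_i+p_i\nabla(f+c_i)|\le\eta$ almost everywhere, for every $i$;
- **(b)** $W_1\big(\frac1n\sum_i\delta_{(z_i,y_i)},\ \frac1n\sum_i\delta_{z_i}\otimes p_i\big)\le\eta$;
- **(c)** $\int f\,d(p-\nu)\ge W_1(p,\nu)-\eta$.

We call $(f,p_1,\dots,p_n)$ a *witness*.

Thus all outputs are locally in equilibrium with one nearly optimal critic. They may still occupy the wrong wells.

**Theorem 4.1 (Common Critic).** If $I(P)\le\eta^{6m+18}$, then $y\sim P$ is $\eta$-stationary with probability at least $1-\eta$.

Deriving local equilibrium from small entropy production follows the strategy of Guo et al. (1988). Our proof combines the duality formula for $W_1$ with the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

We compare each witness with the following reference solution.

**Lemma 4.1.** There is a positive function $a$ such that

$$
\pi_z(x)=a(z)a(x)e^{-\lambda\ell(x,z)/\epsilon}\nu(x)
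$$

is a probability density for every $z$, and $\int\pi_z\,d\nu(z)=\nu$. Moreover:

- $c\epsilon^{m/2}\le a\le C\epsilon^{-m/2}$;
- $z\mapsto\pi_z$ is $C/\epsilon$-Lipschitz in $L^1$;
- $f^*=-\lambda b-\epsilon\log(a\nu)$ is $1$-Lipschitz.

Note that $\pi_{z_i}=a(z_i)e^{-(f^*+c_i)/\epsilon}$. For any witness, we put

$$
h=f-f^*,
$$

and add a constant to $f$ so that $\max h=0$.

### 4.2 Moving One Output by Exchanges

Exchanging two outputs leaves the adversarial loss unchanged. We move an output across the manifold by many short exchanges with randomly chosen partners.

Set

$$
s=\epsilon^{m+2},\qquad r=s^2,\qquad \gamma=sr^m.
$$

Fix a maximal $s/3$-separated set $\mathcal X\subset\mathcal N$ and its Voronoi partition. A *chain* is a sequence of distinct points $x_0,\dots,x_k\in\mathcal X$, with $k\ge1$, such that

$$
d(x_{t-1},x_t)\le s,\qquad ks\le C\epsilon^{1-m}.
$$

For a suitable fixed $C$, every path between distinct points of $\mathcal X$ has a chain with the same endpoints in its $C\epsilon$-neighborhood. To construct it, discretize the path on an $\epsilon$-net, erase loops, and join consecutive points by geodesics. This gives a path of length at most $C\epsilon^{1-m}$. Sample it at spacing $s/3$, project to $\mathcal X$, and erase loops again.

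Given a chain, let $B_0$ be the Voronoi cell of $x_0$, and let $B_t=B(x_t,r)$ for $t\ge1$. These sets are disjoint. Let $N_t(y)$ count the outputs in $B_t$.

Suppose $y_i\in B_0$. A *relay* is a tuple $(j_1,\dots,j_k)$ with $y_{j_t}\in B_t$. It defines configurations $y^0=y,y^1,\dots,y^k$, where $y^t$ is obtained from $y^{t-1}$ by exchanging coordinates $i$ and $j_t$.

**Lemma 4.2 (Energy of a Relay).** Let $y$ be $\eta$-stationary, with any witness, and let $y_i\in B_0$. Put $\Theta_i=\lambda\ell(\cdot,z_i)+h$. Then $N_t\ge\gamma n$ for all $t\ge1$, and at least half of the relays satisfy

$$
\big|H(y^t)-H(y)-\Theta_i(x_t)+\Theta_i(x_0)\big|\le C\epsilon\log(1/\epsilon)
\quad\text{for all }t.
$$

The next lemma is a path comparison in the manner of Jerrum and Sinclair (1989) and Diaconis and Saloff-Coste (1993). Although there are exponentially many relays, their multiplicities cancel.

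**Lemma 4.3 (Relay Inequality).** Fix $i$, a chain, and numbers $\alpha\ge0$ and $\beta$. Let $E$ be the set of $y$ such that $y_i\in B_0$, $N_t\ge\gamma n$ for all $t\ge1$, and at least half of the relays satisfy

$$
\max_tH(y^t)\le H(y)+\alpha,\qquad H(y^k)\le H(y)-\beta.
$$

Then

$$
P(E)\le\epsilon^{-C}\Big(e^{-\beta/\epsilon}P(y_i\in B_k)+e^{\alpha/\epsilon}\big(I_i(P)+I(P)\big)\Big).
$$

### 4.3 A Maximum Principle for the Critic

An output near the maximum of $h$ cannot be held back by $h$. For $L\ge1$, call an index $i$ *$L$-loose* in $y$ if $y$ has a witness with

$$
h(y_i)\ge-\epsilon,\qquad \lambda\ell(y_i,z_i)\ge L\epsilon.
$$

**Lemma 4.4.** There is a constant $C_1$, independent of $L$ and $\eta$, such that

$$
\mathbb E_P\,\#\{L\text{-loose indices}\}\le n\epsilon^{-C_1}\big(e^{-L}+e^{\lambda D/\epsilon}I(P)\big).
$$

This controls outputs only near the maximum of $h$. The next theorem shows that this region is the whole manifold.

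**Theorem 4.2 (Maximum Principle).** Suppose $L\ge(5m+4)\log(1/\epsilon)$ and $\eta\le\epsilon^{5m+5}e^{-2A^2L}$. If an $\eta$-stationary configuration has at most $\epsilon^{4m+3}n$ indices that are $L$-loose, then each of its witnesses satisfies $h>-\epsilon$ everywhere.

## 5. The Lifetime of Artifacts

### 5.1 Time of Rectification

**Theorem 5.1.** Under Assumptions 2.1 and 2.2, there are constants $C_*,c>0$ such that the following holds for all sufficiently small $\epsilon$. Let the training set satisfy

$$
n\ge\epsilon^{-C_*},\qquad W_1(\hat\nu,\nu)\le\epsilon^{C_*}.
$$

Let $\tau$ be uniform on $[1,T+1]$ and independent of $Y$.

1. If $T\ge\epsilon^{-C_*}e^{\lambda D/\epsilon}$, then for every initial law, with probability at least $1-\epsilon$, all but $\epsilon n$ indices satisfy
$$\ell(Y_i(\tau),z_i)\le C_*\epsilon\log(1/\epsilon).$$

2. If $T\ge n\epsilon^{-C_*}e^{\lambda D/\epsilon}$, then for every initial law, with probability at least $1-\epsilon$,
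$$\max_i\ell(Y_i(\tau),z_i)\le C_*\epsilon\log n.$$

3. If $D>0$, there are an index $i$ and an initial law such that
$$\mathbb P\big(\ell(Y_i(t),z_i)\ge c\big)\ge1-\epsilon
\quad\text{for every }t\le\epsilon^{C_*}e^{\lambda D/\epsilon}.$$

An independent sample from $\nu$ of sufficiently large polynomial size satisfies the hypothesis with high probability. For such samples, **all artifacts are removed in polynomial time from every initialization if and only if the open sublevel sets of $\ell$ are connected.**

### 5.2 Discussions & Interpretations

**Source of Artifacts.** For the geodesic loss of Pan et al., every fixed $\lambda\in(0,1)$ rectifies every wrong pairing in polynomial time. More generally, $\lambda D$ is the classical critical depth of the one-image potentials $\lambda\ell(\cdot,z)$. The adversarial loss adds nothing to that exponent.

This cannot be read from the energy landscape. The example in Proposition 3.2 has a barrier of at least $\lambda/16$ for every admissible $n$, yet Theorem 5.1 gives polynomial time once $n\ge\epsilon^{-C_*}$. Some lower bound on $n$ is necessary, as Proposition 3.3 shows with one-point charts.

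**Blurry versus Sharp.** The bias $b$ affects neither the global minimum nor the exponent. For the loss (2), the identity term alone is minimized at a point of $\mathcal N$ nearest the blurred image $Bz_i$. With the adversarial term, training recovers $z_i$ itself. Wells created only by $b$ do not trap it.

**Guidance for Practitioners.** Within this model, the results suggest three choices.

- Prefer an identity loss whose sublevel sets are connected along the image manifold. A pixel distance can create traps where the manifold folds close to itself.
- Choose the noise level together with the sample size. Dense data make small noise sufficient.
- If the target has well-separated clusters, establish their pairing before the adversarial term dominates.

## 6. Conclusion and Further Directions

Wrong pairings persist across well-separated charts. When the target fills a connected manifold, their worst-case lifetime is $e^{\lambda D/\epsilon}$ up to polynomial factors.

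The theorem concerns free outputs, an exact Wasserstein loss and continuous time. The exponent $C_*$ grows with the dimension and has not been optimized. Neural parametrizations, general asymmetric losses and the full mixing time of $Y$ are not covered.

## Appendix A. Proofs

### A.1 Lemmas 2.1 and 2.2

Let $P_t$ be the law of $Y(t)$. First take a deterministic start, and let $P^0$ be the time-one law of the diffusion without drift. The heat kernel bound gives $P^0\le(C\epsilon^{-m/2})^n$. Since $|\nabla H|^2\le4n$, Girsanov's theorem gives $\mathrm{KL}(P_1\|P^0)\le n/\epsilon$. Also $Q\ge e^{-Cn/\epsilon}$. Hence $\mathrm{KL}(P_1\|Q)\le Cn/\epsilon$, and convexity extends this to every initial law.

The entropy dissipation identity (Bakry et al., 2014) reads

$$
\frac{d}{dt}\mathrm{KL}(P_t\|Q)=-\frac n\epsilon I(P_t).
$$

Thus $\int_1^\infty I(P_t)\,dt\le C$. Convexity of $I$ proves Lemma 2.1.

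For Lemma 2.2, reversibility and the spectral theorem give

$$
\Big(\int\chi\,dQ\Big)\,\mathbb E\chi(Y(t))\ge\int\chi^2\,dQ-\epsilon t\int|\nabla\chi|^2\,dQ.
$$

Now use $\mathbb P(\chi(Y(t))=0)\le1-\mathbb E\chi(Y(t))$. ∎

### A.2 Propositions 3.1–3.3

*Proposition 3.1.* If $\sigma$ is an optimal matching for $y$, then

$$
H(y)\ge H(z)+\lambda\sum_i\ell(z_{\sigma(i)},z_i)+(1-\lambda)\sum_id(y_i,z_{\sigma(i)}).
$$

This proves the first claim. The first two terms on the right equal $H((z_{\sigma(i)})_i)$. If the $z_i$ are distinct, $\sigma$ is optimal throughout a neighborhood of that configuration, which proves the second claim. ∎

*Proposition 3.2.* Lift the path by writing $y_i=z_i+\frac14+v_i$, with $v_i=0$ initially. Put $X=\sum_iv_i$. Stop when $|X|=\frac12$ or some $|v_i|=\frac14$ for the first time. This happens no later than arrival at $z$.

At that time $d(y_i,z_i)=\frac14+v_i$. Comparing sums of coordinates modulo $1$ shows that every matching costs at least $|X|$. So $H$ has increased by at least

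$$
|X|+\frac{\lambda X}{2}+\lambda\sum_iv_i^2\ge\frac{|X|}{2}+\lambda\sum_iv_i^2\ge\frac\lambda{16}.\qquad∎
$$

*Proposition 3.3.* Let $\Omega=\{y:d(y_i,V_{k(i)})\le\delta\text{ for all }i\}$. On $\Omega$, every matching edge between different charts is longer than every edge within a chart. The counts are balanced, so the endpoints of crossing edges can be rematched within charts. An optimal matching therefore has no crossing edge.

Suppose $y\in\Omega$ and $d(y_i,V_{k(i)})\ge\delta/2$. Moving $y_i$ to within $\epsilon$ of its match stays in $\Omega$ and lowers $H$ by at least $(1-\lambda)\delta/2-2\epsilon$. Conditioning on the other coordinates gives

$$
Q\big(d(y_i,V_{k(i)})\ge\delta/2\mid\Omega\big)\le C\epsilon^{-m}e^{-(1-\lambda)\delta/(2\epsilon)}\le e^{-2c/\epsilon}.
$$

Apply Lemma 2.2 to a product of cutoffs that equal $1$ within distance $\delta/2$ of $V_{k(i)}$ and vanish beyond distance $\delta$. The failure probability is at most $C_\delta n(1+t)e^{-2c/\epsilon}\le\epsilon$. ∎

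### A.3 Theorem 4.1

Put $\delta=\eta^{6m+18}$, $W(y)=nW_1(\rho_y,\hat\nu)$ and $M_y=\frac1n\sum_i\delta_{(z_i,y_i)}$. Choose measurably a $1$-Lipschitz function $f_y$, vanishing at a fixed point, with $W(y)=n\int f_y\,d(\rho_y-\hat\nu)$.

**Step 1: Pinning.** Quantize $(f_y,M_y)$ to accuracy $\delta$, in the uniform norm and in $W_1$ respectively. Rounding on nets of $\mathcal N$ and $\mathcal N^2$ gives a finite random variable $\Xi$ with entropy at most $C\delta^{-2m-1}$.

Start with $S=\varnothing$. Add an index $i$ to $S$ whenever the mutual information of $y_i$ and $\Xi$, given $y_S$, exceeds $\delta^2$. Each addition lowers the conditional entropy of $\Xi$ by more than $\delta^2$. So the procedure stops with $|S|\le C\delta^{-2m-3}\le\delta n$.

Write $\mathbb E'$ for expectation given $y_S$, and $\mu_i$ for the conditional law of $y_i$. Define

$$
f=\mathbb E'f_y,\qquad \bar\mu=\frac1n\sum_i\mu_i,\qquad \bar M=\frac1n\sum_i\delta_{z_i}\otimes\mu_i.
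$$

Let $\zeta_i$ be the total variation distance between the conditional law of $(y_i,\Xi)$ and the product of its marginals. Let $\bar\zeta$ be the average of the $\zeta_i$. Pinsker's inequality gives $\mathbb E\zeta_i\le\delta$. For every measurable $\phi:\mathcal N\to\mathcal N$,

$$
\Big|\mathbb E'f_y(\phi(y_i))-\int f\circ\phi\,d\mu_i\Big|\le C(\delta+\zeta_i). \tag{4}
$$

By convexity of $W_1$ and (4),

$$
W_1(\bar\mu,\hat\nu)\le\mathbb E'W_1(\rho_y,\hat\nu)\le\int f\,d(\bar\mu-\hat\nu)+C(\delta+\bar\zeta). \tag{5}
$$

Given $y_S$, an optimal potential between the quantized $M_y$ and $\bar M$ can be chosen as a function of $\Xi$. Decoupling it from each $y_i$ in the same way gives

$$
\mathbb E'W_1(M_y,\bar M)\le C(\delta+\bar\zeta). \tag{6}
$$

**Step 2: Identification of the force.** Fix $i\notin S$. Let $v$ be a smooth vector field with $|v|,|\nabla v|\le1$, and let $\phi_t$ be its flow. For a $1$-Lipschitz function $V$ and a smooth density $\psi$,

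$$
\Big|\int(V\circ\phi_t-V)\psi-t\int(\nabla V\cdot v)\psi\Big|
\le Ct^2\big(\|\psi\|_1+\|\nabla\psi\|_1\big). \tag{7}
$$

This follows by integrating along the flow and using $\|(\phi_t)_\#\psi-\psi\|_1\le|t|\,\|\mathrm{div}(\psi v)\|_1$.

Duality gives

$$
W(y_1,\dots,\phi_t(y_i),\dots,y_n)-W(y)\ge f_y(\phi_t(y_i))-f_y(y_i).
$$

Take $\mathbb E'$. On the left, apply (7) with the other coordinates fixed. On the right, apply (4) and then (7), noting that $\|\nabla\mu_i\|_1\le\mathbb E'|\nabla_i\log P|$. The two choices $t=\pm\sqrt\delta$ yield

$$
\Big|\mathbb E'[\nabla_iW\cdot v(y_i)]-\int\nabla f\cdot v\,d\mu_i\Big|
\le C\sqrt\delta\,\big(1+\mathbb E'|\nabla_i\log P|\big)+\frac{C\zeta_i}{\sqrt\delta}.
$$

Let $e_i$ be the right side plus $\mathbb E'|\nabla_iH+\epsilon\nabla_i\log P|$, and put $U_i=f+c_i$. Integration by parts gives

$$
\Big|\int(\nabla U_i\cdot v-\epsilon\,\mathrm{div}\,v)\,d\mu_i\Big|\le Ce_i\big(\|v\|_\infty+\|\nabla v\|_\infty\big). \tag{8}
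$$

Mollification extends (8) to all Lipschitz vector fields. Since $|\nabla_iH|\le2$ and $I(P)\le\delta$,

$$
\mathbb E\frac1n\sum_{i\notin S}e_i\le C\sqrt\delta/\epsilon. \tag{9}
$$

**Step 3: Smoothing.** Put $\varrho=\eta^3$. Let $\kappa(x,\cdot)$ be the density of $\exp_x(\varrho\xi)$, where $\xi$ has a fixed smooth radial density supported in the unit ball. Define

$$
\tilde p_i(x)=\int\kappa(x,x')e^{(U_i(x')-U_i(x))/\epsilon}\,d\mu_i(x').
$$

Move $x$ at unit speed and transport $\xi$ in parallel. The point $\exp_x(\varrho\xi)$ then moves with a velocity field $v_0$ of bounded $C^1$ norm, and the derivative of $\kappa(x,\cdot)$ is $-\mathrm{div}(\kappa v_0)$. Applying (8) to $v=e^{(U_i-U_i(x))/\epsilon}\kappa(x,\cdot)v_0$ gives

$$
|\epsilon\nabla\tilde p_i+\tilde p_i\nabla U_i|\le C\varrho^{-m-1}e_i\quad\text{almost everywhere}.
$$

We also have $\kappa(x,x')=(1+O(\varrho))\kappa(x',x)$. Thus $\tilde p_i$ has mass $1+O(\eta^2)$, and its normalization is within $C\eta^2$ of $\mu_i$ in $W_1$.

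Let $p_i$ be this normalization if $i\notin S$ and $e_i\le\eta^{3m+5}$. For the remaining, exceptional indices, take $p_i\propto e^{-U_i/\epsilon}$. Then (a) holds for every $i$.

By (6) and (9), the fraction of exceptional indices, $\bar\zeta$ and $W_1(M_y,\bar M)$ have total expectation at most $C\eta^3$. With probability at least $1-\eta$, all three are at most $C\eta^2$. On that event (b) holds, and (c) follows from (3) and (5). ∎

### A.4 Lemma 4.1

We use the existence and uniqueness theorem for the Schrödinger system (see Nutz, 2021). For a positive continuous kernel $k$ on a compact space and a probability $\nu$ of full support, there are positive continuous $a_1,a_2$ such that $a_1(x)a_2(z)k(x,z)\,d\nu(x)\,d\nu(z)$ has both marginals $\nu$. The pair is unique up to reciprocal scaling.

For the symmetric kernel $k=e^{-\lambda\ell/\epsilon}$, uniqueness lets us take $a_1=a_2=a$. Thus

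$$
a(x)^{-1}=\int a(z)e^{-\lambda\ell(x,z)/\epsilon}\,d\nu(z). \tag{10}
$$

It follows that $\epsilon\log a$ is $C$-Lipschitz, which gives the bound on $z\mapsto\pi_z$. Restricting (10) to $B(x,\epsilon)$ gives $1\ge c\epsilon^ma(x)^2$. Inserting this upper bound into (10) gives the lower bound on $a$. Finally,

$$
f^*(x)=\epsilon\log\int a(z)e^{-\lambda(\ell(x,z)+b(x))/\epsilon}\,d\nu(z)-\epsilon\log\nu(x),
$$

so $\mathrm{Lip}(f^*)\le\lambda+C\epsilon\le1$. ∎

### A.5 Lemma 4.2

Put $U_i=f+c_i$. Condition (a) says

$$
\big|\nabla(p_ie^{U_i/\epsilon})\big|\le(\eta/\epsilon)e^{U_i/\epsilon}. \tag{11}
$$

The right side is continuous, so this bound can be integrated along any Lipschitz path. For $d(x,x')\le\epsilon$ we obtain

$$
\big|p_i(x')-p_i(x)e^{(U_i(x)-U_i(x'))/\epsilon}\big|\le e^2\eta. \tag{12}
$$

Since $p_i$ has mass one, it follows that $p_i\le C\epsilon^{-m}$.

**Step 1: The outputs cover the manifold.** We claim that $p\ge\epsilon^{m+1}$. Let $p_0=20\epsilon^{m+1}$, and let $\theta$ be $\log(p/p_0)$ truncated to $[0,1]$. Averaging (a) shows that

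$$
|\nabla(f+\epsilon\log p)|\le\lambda+\eta/p_0\le1\quad\text{on }\{p>p_0\}.
$$

Hence $f+\epsilon\theta$ is $1$-Lipschitz. Comparing it with $f$ in (c) gives $\int(1-\theta)\,d(\nu-p)\le\eta/\epsilon$. Therefore

$$
\nu(p\le p_0)\le ep_0+\eta/\epsilon\le C\epsilon^{m+1}.
$$

If $p(x)<\epsilon^{m+1}$, then (12) gives $p\le p_0$ on $B(x,\epsilon)$. This ball has $\nu$-measure at least $c\epsilon^m$, a contradiction.

Put $\Psi=f+\epsilon\log p$. The bounds on $p$ and $a$ give

$$
|c_i+\Psi-\Theta_i|\le C\epsilon\log(1/\epsilon). \tag{13}
$$

**Step 2: The mean cost of one exchange.** Suppose $d(x,x')\le s$. Put $B=B(x,r)$ and $\Delta_j=c_j(x')-c_j(x)$. Then $|\Delta_j|\le s$, and $\Delta_j$ is a $C$-Lipschitz function of $z_j$.

Apply (b) with cutoffs of $B$ of transition width $\sqrt\eta$. Up to errors $C\epsilon^{-m}\sqrt\eta$, the quantities

$$
\frac1n\#\{j:y_j\in B\}\quad\text{and}\quad\frac1n\sum_{y_j\in B}\Delta_j
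$$

equal $\int_Bp$ and $\frac1n\sum_j\Delta_j\int_Bp_j$. By Step 1 and (3), $B$ therefore contains at least $\gamma n$ outputs.

By (12), the mean of $p_j$ over $B$ is $p_j(x)(1+O(r/\epsilon))+O(\eta)$. So the average of $\Delta_j$ over the outputs in $B$ is

$$
\sum_j\omega_j\Delta_j+O(s^2),\qquad \omega_j=\frac{p_j(x)}{np(x)}.
$$

Summing (12) over the indices gives

$$
\epsilon\log\sum_j\omega_je^{-\Delta_j/\epsilon}=\Psi(x')-\Psi(x)+O(s^2).
$$

The left side is $-\sum_j\omega_j\Delta_j+O(s^2/\epsilon)$. Hence the average of $\Delta_j$ over the outputs in $B$ is

$$
\Psi(x)-\Psi(x')+O(s^2/\epsilon). \tag{14}
$$

**Step 3: Summation along the chain.** Exchanges preserve $\rho_y$. Therefore

$$
H(y^t)-H(y)=c_i(x_t)-c_i(x_0)+\sum_{l=1}^t\big(c_{j_l}(x_{l-1})-c_{j_l}(x_l)\big)+O(s+kr).
$$

For a uniform random relay, the summands are independent and bounded by $s$. By (14), their means sum to $\Psi(x_t)-\Psi(x_0)+O(ks^2/\epsilon)$.

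We have $kr=ks^2\le C\epsilon^3$. By Kolmogorov's maximal inequality, all centered partial sums are at most $\epsilon$ in absolute value with probability at least $1-C\epsilon\ge\frac12$. Now use (13). ∎

### A.6 Lemma 4.3

Write $P=u^2Q$. For a relay satisfying the two energy bounds, Cauchy–Schwarz gives

$$
u(y)^2Q(y)\le2e^{-\beta/\epsilon}u(y^k)^2Q(y^k)
+2ke^{\alpha/\epsilon}\sum_{t=1}^k\big(u(y^t)-u(y^{t-1})\big)^2Q(y^{t-1}).
$$

For $y\in E$, the left side is thus at most twice the average of the right side over all relays. Each relay has weight $(N_1\cdots N_k)^{-1}$. Integrate this inequality over $E$.

For a fixed tuple $(j_1,\dots,j_k)$, the map $y\mapsto y'=y^t$ preserves volume and all the counts $N_l$. Its image satisfies

$$
y'_i\in B_t,\qquad y'_{j_l}\in B_{l-1}\ \ (l\le t),\qquad y'_{j_l}\in B_l\ \ (l>t).
$$

In the first term, change variables to $y'=y^k$. At most $N_0\cdots N_{k-1}$ tuples are compatible with a given $y'$. Their total weight is at most $N_0/N_k\le1/\gamma$. This term contributes at most $4\gamma^{-1}e^{-\beta/\epsilon}P(y_i\in B_k)$.

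In the $t$-th summand, change variables to $y'=y^{t-1}$ and fix $j_t=j$. The total weight of the compatible tuples is at most

$$
\frac{N_0}{N_{t-1}N_t}\le\frac1{\gamma^2n}.
$$

Both $y'_i$ and $y'_j$ lie in $B=B(x_t,2s)$. With the other coordinates fixed, the density of $Q$ varies by a bounded factor on $B\times B$. Let $(y')^{ij}$ denote $y'$ with these two coordinates exchanged. The Poincaré inequality on $B\times B$ gives

$$
\int_{y'_i,y'_j\in B}\big(u(y')-u((y')^{ij})\big)^2\,dQ
\le Cs^2\int\big(|\nabla_iu|^2+|\nabla_ju|^2\big)\,dQ\le C(I_i+I_j).
$$

Summing over $j$ and $t$ bounds the second term by $Ck^2\gamma^{-2}e^{\alpha/\epsilon}(I_i+I)$. Both $k$ and $1/\gamma$ are at most $\epsilon^{-C}$. ∎

### A.7 Lemma 4.4

Fix $i$ and $x_0\in\mathcal X$. If $x_0$ is the point of $\mathcal X$ whose cell contains $z_i$, then $i$ cannot be loose with $y_i$ in that cell. Otherwise, Definition 2.1 provides a chain from $x_0$ to that point with

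$$
\ell(x_t,z_i)\le\ell(x_0,z_i)+D+C\epsilon\quad\text{for all }t.
$$

This chain does not depend on $y$ or on its witness.

Suppose $i$ is $L$-loose and $y_i\in B_0$. Then $h(x_0)\ge-2\epsilon$, while $h\le0$ everywhere. Hence

$$
\max_t\Theta_i(x_t)-\Theta_i(x_0)\le\lambda D+C\epsilon,\qquad
\Theta_i(x_k)-\Theta_i(x_0)\le-L\epsilon+C\epsilon.
$$

By Lemma 4.2, $y$ lies in the event of Lemma 4.3 with

$$
\alpha=\lambda D+C\epsilon\log(1/\epsilon),\qquad \beta=L\epsilon-C\epsilon\log(1/\epsilon).
$$

Sum that lemma over $i$ and over the at most $Cs^{-m}$ choices of $x_0$. ∎

### A.8 Theorem 4.2

Fix a witness and put

$$
\omega=\epsilon^{4m+3},\qquad g=e^{h/\epsilon},\qquad F=(g-e^{-1})_+,\qquad \varphi=\frac1{F+e^{-1}}.
$$

Then $0<g\le1$ and $1\le\varphi\le e$. The function $F$ is $2/\epsilon$-Lipschitz. We must show that $F>0$ everywhere. Write $\mathbb E_z$ and $\mathrm{Var}_z$ for the mean and variance under $\pi_z$.

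**Step 1: A lower bound from optimality of the critic.** The gradient of $f-\epsilon F$ is almost everywhere a convex combination of $\nabla f$ and $\nabla f^*$. So $f-\epsilon F$ is $1$-Lipschitz, and (c) gives $\int Fp\ge\int F\nu-\eta/\epsilon$. By Lemma 4.1 and (3),

$$
\int Fp\ge\frac1n\sum_i\mathbb E_{z_i}F-\omega. \tag{15}
$$

**Step 2: An upper bound from local equilibrium.** Let $O_i$ be the ball $\{x:\lambda d(x,z_i)^q<2AL\epsilon\}$. We have $\lambda\ell(\cdot,z_i)\ge2L\epsilon$ outside $O_i$, and $\lambda\ell(\cdot,z_i)\le2A^2L\epsilon$ inside. Thus

$$
\pi_{z_i}(O_i^c)\le\omega,\qquad \pi_{z_i}\ge c\epsilon^me^{-2A^2L}\ \text{ on }O_i. \tag{16}
$$

Apply (b) to the $C/\epsilon$-Lipschitz function

$$
(z,x)\mapsto F(x)\min\Big\{1,\Big(\frac{\lambda\ell(x,z)}{L\epsilon}-1\Big)_+\Big\}.
$$

It vanishes at $(z_i,y_i)$ unless $i$ is $L$-loose. Hence

$$
\frac1n\sum_i\int_{O_i^c}Fp_i\le2\omega. \tag{17}
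$$

Write $p_i=w_i\pi_{z_i}/g$. By (11) and $g\le1$, we have $|\nabla w_i|\le\eta/(\epsilon\pi_{z_i})$. Integrate along geodesics to $z_i$. By (16) and the bound on $\eta$, the oscillation of $w_i$ on $O_i$ is at most $\omega$.

Let $\underline w_i=\inf_{O_i}w_i$. Since $1/g\ge\varphi$, with equality where $F>0$,

$$
1\ge\int_{O_i}p_i\ge\underline w_i\big(\mathbb E_{z_i}\varphi-e\omega\big),\qquad
\int_{O_i}Fp_i\le(\underline w_i+\omega)\,\mathbb E_{z_i}[F\varphi].
$$

As a function of $F$, the quantity $\varphi$ has derivative at most $-1$. Its covariance with $F$ is therefore at most $-\mathrm{Var}_{z_i}F$. It follows that

$$
\int_{O_i}Fp_i\le\frac{\mathbb E_{z_i}[F\varphi]}{\mathbb E_{z_i}\varphi}+C\omega
\le\mathbb E_{z_i}F-e^{-1}\mathrm{Var}_{z_i}F+C\omega. \tag{18}
$$

Combining (15), (17) and (18) gives $\frac1n\sum_i\mathrm{Var}_{z_i}F\le C\omega$. By Lemma 4.1 and (3),

$$
\int\mathrm{Var}_zF\,d\nu(z)\le C\omega. \tag{19}
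$$

**Step 3: Connectedness.** Suppose $F$ vanishes somewhere. Its maximum is $1-e^{-1}$. Along a geodesic from a zero to a maximum, there are $x,x'$ with $d(x,x')\le\epsilon$ and $|F(x)-F(x')|\ge c\epsilon$.

The values of $F$ on the balls of radius $c'\epsilon^2$ around $x$ and $x'$ still differ by at least $c\epsilon/2$. For $z\in B(x,\epsilon)$, Lemma 4.1 shows that each ball has $\pi_z$-mass at least $c\epsilon^{3m}$. Hence $\mathrm{Var}_zF\ge c\epsilon^{3m+2}$ for these $z$. The left side of (19) is then at least $c\epsilon^{4m+2}$, a contradiction. ∎

### A.9 Theorem 5.1

Fix the parameters in the following order. First take $L=(C_1+5m+5)\log(1/\epsilon)$. Next take $\eta$ to be a power of $\epsilon$ small enough for (3) and Theorem 4.2. Finally take $C_*$ sufficiently large.

**Parts 1 and 2.** Let $P$ be the law of $Y(\tau)$. By Lemma 2.1, $I(P)\le C/T$. Approximating the square root of its density in $W^{1,2}$, we may assume that $P$ is smooth and positive.

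By Theorem 4.1, $y\sim P$ is $\eta$-stationary with probability at least $1-\eta$. By Lemma 4.4, the expected fraction of $L$-loose indices is at most $2\epsilon^{5m+5}$. By Markov's inequality, this fraction is at most $\epsilon^{4m+3}$ with probability at least $1-2\epsilon^2$.

On both events, Theorem 4.2 gives $h>-\epsilon$ everywhere. Every index with $\lambda\ell(y_i,z_i)\ge L\epsilon$ is then $L$-loose. This proves part 1.

For part 2, also apply Lemma 4.4 with

$$
L'=\log n+(C_1+2)\log(1/\epsilon).
$$

The larger value of $T$ makes the expected number of $L'$-loose indices at most $2\epsilon^2$. So, with probability at least $1-\epsilon$, there are none and $h>-\epsilon$ everywhere. On this event, $\lambda\ell(y_i,z_i)<L'\epsilon\le C\epsilon\log n$ for all $i$.

**Part 3.** We first show that, under $Q$, the reference solution is a witness with overwhelming probability. Take $f=f^*$ and $p_i=\pi_{z_i}$. Condition (a) holds exactly. Condition (c) holds because $W_1(p,\nu)\le C\eta^6/\epsilon$.

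Let $\Pi=\bigotimes_i\pi_{z_i}$. Under $\Pi$, the distance in (b) has mean at most $Cn^{-1/(2m+2)}$. To see this, partition $\mathcal N^2$ into cells of diameter $n^{-1/(2m+2)}$ and bound the variance of each count. McDiarmid's inequality then shows that (b) fails with $\Pi$-probability at most $e^{-cn\eta^2}$.

The density $dQ/d\Pi$ is proportional to $e^{-nR/\epsilon}$, where

$$
R(y)=W_1(\rho_y,\hat\nu)-\int f^*\,d(\rho_y-\hat\nu).
$$

We have $0\le R\le2W_1(\rho_y,\hat\nu)$, so $\mathbb E_\Pi R\le\eta^4$. Jensen's inequality gives $dQ/d\Pi\le e^{n\eta^3}$. Outside a set of $Q$-probability at most $e^{-1/\epsilon^2}$, the configuration therefore has a witness with $h=0$.

Choose $(y^*,z^*)$ attaining $D$, and put $\Gamma^*=\Gamma(y^*,z^*)$. Let $O$ be the component of $\{\ell(\cdot,z^*)<\Gamma^*\}$ containing $y^*$. By the definition of $\Gamma^*$, the point $z^*$ lies in a different component. Thus $d(z^*,O)>0$.

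By (3), some index $i$ has $d(z_i,z^*)\le\epsilon$. Then $\ell(\cdot,z_i)\ge c$ on $O$. Define

$$
Z=\{x\in O:\ell(x,z^*)\ge\Gamma^*-\epsilon\},\qquad B^*=B(y^*,s)\subset O\setminus Z.
$$

For each Voronoi cell meeting $Z$, take a chain from its center to the point of $\mathcal X$ nearest $y^*$. When $h=0$, the function $\Theta_i$ drops by at least $\lambda D-C\epsilon$ between the endpoints. Apply Lemmas 4.2 and 4.3 with $P=Q$, for which every $I_j$ vanishes, and with $\alpha$ large. Summing over the cells gives

$$
Q(y_i\in Z)\le\epsilon^{-C}e^{-\lambda D/\epsilon}Q(y_i\in B^*)+e^{-1/\epsilon^2}.
$$

Since $H$ is $2$-Lipschitz in $y_i$, we have $Q(y_i\in B^*)\ge e^{-C/\epsilon}$. The last term can therefore be absorbed into the first.

Finally apply Lemma 2.2 with

$$
\chi(y)=\mathbf 1_O(y_i)\min\Big\{1,\frac{\Gamma^*-\ell(y_i,z^*)}{\epsilon}\Big\}.
$$

This function is $C/\epsilon$-Lipschitz and equals $1$ when $y_i\in B^*$. Both $\chi(1-\chi)$ and $\nabla\chi$ vanish almost everywhere outside $\{y_i\in Z\}$. Hence

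$$
\mathbb P(Y_i(t)\notin O)\le(1+Ct/\epsilon)\,\epsilon^{-C}e^{-\lambda D/\epsilon}.
$$

The right side is at most $\epsilon$ whenever $t\le\epsilon^{C_*}e^{\lambda D/\epsilon}$. ∎
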